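# The Exact Price of Slow Tiers: Minimax-Optimal Time-Triggered Federated Learning with Pruned Uploads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-triggered federated learning, a user in tier $m$ reports once every $m$ rounds. The convergence bound of Zhang, Deng and Mahmoodi for the pruned version of this scheme does not tend to zero, even when nothing is pruned. We determine the best possible rate for smooth nonconvex losses and arbitrarily heterogeneous data. After $K$ rounds, the minimax squared gradient norm is $\Theta(\Lambda\Delta_0/K)$, where $\Delta_0$ is the initial optimality gap and $\Lambda$ is an explicit function of the tier profile. The upper and lower bounds agree up to an absolute constant for every profile. For equally weighted users, the rate is attained with nine gradient evaluations and one pruned vector per upload, and the average pruning ratio may tend to one. Neither the largest nor the mean tier index gives the right answer. For one profile with $M$ tiers they have orders $M$ and $\log M$, while the true cost has order $\sqrt{\log\log M}$.

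## I. Introduction

Federated learning over wireless links is slowed by weak devices and by scarce uplink bandwidth. Tiered schemes such as FedAT [3] and time-triggered federated learning (TT-Fed) [2] address the first problem by letting fast users report more often. Zhang, Deng and Mahmoodi [1] address the second by adding pruning to TT-Fed. Their main theorem bounds the average squared gradient norm, and they use it to choose pruning ratios and bandwidth.

That bound consists of an $O(1/K)$ term, a term linear in the pruning ratios, and three further terms that do not decrease with $K$. It assumes bounds on the movement of the iterates and gradients, and its proof uses convexity. It therefore leaves open how fast a tiered system can learn.

Sharper results are available for asynchronous optimization. The analysis in [4] requires bounded data heterogeneity. DuDe-ASGD [5], Malenia SGD [6] and Ringleader ASGD [7] allow arbitrary heterogeneity, but their guarantees depend on the slowest worker. With exact gradients, smoothness $L$ and $M$ tiers, the best of them is $O(ML\Delta_0/K)$. This is optimal when only the global loss is assumed smooth [6], because the slowest worker may then hold the entire objective. That argument fails when each local loss is smooth. Without tiers, MARINA [8] and DASHA [9] remove the error floor caused by compressed uploads, and [10] settles the finite-sum oracle complexity for individually smooth losses.

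This paper determines the dependence on the tiers. The contributions are as follows.

1. We give a scheme that keeps the schedule and upload size of [1] and converges at rate $O((\Lambda+\Omega)\Delta_0/K)$ for smooth losses. Here $\Lambda$ measures the tiers and $\Omega$ measures the pruning (Theorem 1). The gain over $ML\Delta_0/K$ can be of order $M$.
2. We prove a lower bound of order $\Lambda\Delta_0/K$ for every tier profile, with no logarithmic loss. It covers randomized protocols with unlimited uploads and, under a mild balance condition, arbitrary local training (Theorem 2).
3. We give pruning ratios and a bandwidth allocation that attain this rate (Theorems 3 and 4).

Several ingredients come from earlier work. Predicting weights to offset staleness appears in [11], and gradient extrapolation in [12]. Our correction of the compression error is that of DASHA [9], and the descent inequality is from [14]. Estimate (11) is a discrete form of a classical square-function inequality [13]. Hiding a chain of coordinates by a random rotation follows [15], [16]. The new elements are the joint analysis of the two predictions across time scales, the constant $\Lambda$, and a hard instance in which all time scales act at once.

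Section II describes the model and Section III states the convergence results. Section IV treats pruning and bandwidth, Section V evaluates the rate on examples, and Section VI concludes.

## II. System Model

### A. TT-Fed Framework

A server and $N$ users minimize $F=\sum_{u=1}^Nf_u$ over $\mathbb R^d$, where $f_u$ is the local loss of user $u$ multiplied by its share of the data. Gradients are exact, as in [1, Eq. (2)].

User $u$ belongs to tier $m_u$, and $M=\max_um_u$. At each round $k$ divisible by $m_u$, the user downloads from the server and starts a *job*. The result reaches the server at round $k+m_u$.

We group the users into *octaves*
$$\mathcal U_j=\{u:2^j\le m_u<2^{j+1}\},\qquad 0\le j\le J=\lfloor\log_2M\rfloor .$$

### B. Federated Learning With Pruning

A user with pruning ratio $\rho_u<1$ uploads $q_ud$ entries per job, where $q_u=1-\rho_u$ and $q_ud$ is an integer. It may also evaluate its gradients at a pruned model $\pi_u(w)$. We write $G_u(w)=\nabla f_u(\pi_u(w))$. If only uploads are pruned, $\pi_u$ is the identity.

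The aggregation rule of [1] must be changed if the error is to vanish. Place the losses $\frac12(w-1)^2$ and $\frac12(w+1)^2$ in tiers 1 and 2. The tier weights in [1, Eq. (5)] ignore data volumes, so the data shares $(\frac14,\frac34)$ and $(\frac34,\frac14)$ produce the same iterates. The two global gradients are $w\pm\frac12$. One of them therefore has average square at least $\frac14$.

Our rule uses forecasts. Put $w^k=w^0$ for $k<0$ and $n_j=2^{j+2}$. For $u\in\mathcal U_j$, define
$$\hat w_j^k=2w^{k-n_j}-w^{k-2n_j},\qquad g_u^k=G_u(\hat w_j^k)+\big[G_u(w^{k-n_j})-G_u(\hat w_j^{k-n_j})\big].\tag{1}$$
Thus $g_u^k$ is the gradient at a predicted model, corrected by an earlier prediction error. Since $n_j>2m_u$, a job that ends at round $k_0$ can compute $g_u^k$ for any $k\le k_0+m_u$.

**Algorithm 1.**

1. *Warm-up.* Before round 0, the server collects each $G_u(w^0)$. It sets $v_u^k=G_u(w^0)$ for $0\le k\le m_u$.
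2. *Local job.* In the job that ends at round $k_0$, user $u$ draws $\iota$ uniformly from $\{1,\dots,m_u\}$. Independently, it draws a uniformly random binary mask $\mathsf m$ with $q_ud$ ones, using a seed shared with the server. It uploads $\iota$ and $\mathsf m\odot p$, where
$$p=m_u\big(g_u^{k_0+\iota}-g_u^{k_0+\iota-1}\big)+\tfrac{q_u}{3}\big(g_u^{k_0}-v_u^{k_0}\big).$$
3. *Reconstruction.* For $1\le l\le m_u$, both sides set
$$v_u^{k_0+l}=v_u^{k_0}+\mathbb 1\{l\ge\iota\}\,(\mathsf m\odot p)/q_u .$$
4. *Global aggregation.* In every round, $w^{k+1}=w^k-\lambda\sum_uv_u^k$.

When uploads are unrestricted, a job can send all $m_u$ forecasts, so that $v_u^k=g_u^k$. We call this variant Algorithm 1′.

### C. Latency in the Learning Process

As in [1], downlink time and quantization error are neglected. Let user $u$ have spectral efficiency $s_u$ and a fraction $b_u$ of the bandwidth $B$, and let each entry take $\hat q$ bits. If tiers are assigned so that computation occupies at most half of a job, the upload meets its deadline when
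$$q_u\le m_ub_uB/c_u,\qquad c_u=2\hat qd/(s_u\Delta T),\tag{2}$$
where $\Delta T$ is the length of a round. The index $\iota$ can also be generated from the shared seed.

The warm-up takes $K_0=\max_um_u\lceil1/q_u\rceil$ rounds for Algorithm 1 and $M$ rounds for Algorithm 1′.

### D. Problem Formulation

A *protocol* is any randomized procedure that follows the schedule of Section II-A and learns about the losses by evaluating $(f_u,\nabla f_u)$ during jobs. It may make $Q$ evaluations in total, where $Q$ is an arbitrary fixed number. Its messages are unrestricted.

A protocol is *server-driven* if the evaluation points of a job are fixed when the job starts. Algorithms 1 and 1′ are server-driven. General protocols may choose the points adaptively within a job, which includes local training.

We seek the smallest value of $\mathbb E\|\nabla F(w^{\rm out})\|^2$ that can be guaranteed, in every dimension, for a point $w^{\rm out}$ produced by the server at round $K$.

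## III. Convergence Analysis

We make two assumptions.

1. **Smoothness.** Each $\nabla f_u$ is $a_u$-Lipschitz with $a_u>0$, and $F(w^0)-\inf F\le\Delta_0$. We write $L=\sum_ua_u$.
2. **Pruned evaluation.** Each $\pi_u$ is 1-Lipschitz, as a fixed mask or a soft threshold is, and $\mathbb E\|w^k-\pi_u(w^k)\|^2\le\rho_uD^2$.

The inequality in Assumption 2 is Assumption 4 of [1]. When only uploads are pruned, Assumption 2 holds with $D=0$.

Let $L_j=\sum_{u\in\mathcal U_j}a_u$ and $A_j=2^jL_j$, with $A_j=0$ for $j>J$. Define
$$\boxed{\;\Lambda^2=\max_{I}\ \frac1{|I|}\sum_{i\in I}\ \sum_{j=i}^{i+\lfloor\log_4|I|\rfloor}A_j^2,\qquad \Omega^2=\sum_u\frac{a_u^2m_u^2}{(1-\rho_u)^2}\;}\tag{3}$$
where $I$ ranges over the nonempty finite sets of nonnegative integers.

Put $W=\max_jA_j$. Then
$$\frac L2\le W\le\Lambda\le\Big(\sum_jA_j^2\Big)^{1/2}\le\sum_ua_um_u\le ML,\qquad \Lambda\le W\sqrt{1+\log_4(J+1)} .\tag{4}$$
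The first chain is immediate from the definitions. For the last inequality, at most $J+1$ elements of $I$ contribute to (3), and $(1+\log_4x)/x$ decreases for $x\ge1$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with $\lambda=1/(350(\Lambda+\Omega))$ satisfies, for every $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w^k)\|^2\le\frac{700(\Lambda+\Omega)\Delta_0}{K}+2D^2\Big(\sum_ua_u\sqrt{\rho_u}\Big)^2.\tag{5}$$
The same statement holds for Algorithm 1′ with $\Omega$ replaced by $0$.

*Proof:* See Appendices A and B.

*Remark 1:* Theorem 1 needs no convexity, gradient bound or heterogeneity bound, and it dispenses with Assumptions 2 and 3 of [1]. Of the four non-vanishing terms in [1, Theorem 1], only a counterpart of the pruning term remains. It is at most $2LD^2\sum_ua_u\rho_u$, and it is absent when only uploads are pruned. For $M=1$ and a common pruning ratio, (5) with $D=0$ has the order of the DASHA bound [9].

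**Theorem 2.** There is an absolute constant $c>0$ with the following property. Fix any $(a_u,m_u)_{u\le N}$, $\Delta_0>0$, $Q$ and $K\ge M$, and let $d$ be sufficiently large. Consider a protocol, and suppose that either

- (a) the protocol is server-driven, or
- (b) $a_u\le L_j/2$ for every $j$ and every $u\in\mathcal U_j$.

Then there are losses satisfying Assumption 1 for which, with probability at least $9/10$,
$$\|\nabla F(w^{\rm out})\|^2\ge c\,\frac{\Lambda\Delta_0}{K}.\tag{6}$$

*Proof:* See Appendices A and C.

*Remark 2:* Run Algorithm 1′ and output a uniformly chosen iterate. Theorems 1 and 2 then show that, for every profile and every $K\ge2M$, the minimax error of server-driven protocols is $\Theta(\Lambda\Delta_0/K)$, with the warm-up counted. Under (b), local training cannot improve this order. For equally weighted users, (b) only excludes octaves that contain exactly one user.

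## IV. Optimal Solution

Theorem 2 permits unlimited uploads. We now show that heavily pruned uploads achieve the same order. In this section $D=0$ and $a_u=L/N$, which corresponds to equal data volumes and $L$-smooth local losses.

### A. Pruning Ratio Analysis

**Theorem 3.** Number the users so that $m_1\ge\dots\ge m_N$. Then
$$\Omega\le4\Lambda\Big(\sum_{u=1}^N\frac1{u^2(1-\rho_u)^2}\Big)^{1/2}.\tag{7}$$
In particular, if $\rho_u\le1-\frac12u^{-1/3}$ for all $u$, then $\Omega\le16\Lambda$. Algorithm 1 then attains the minimax order $\Lambda\Delta_0/K$ for every tier profile and every $K\ge2K_0$.

*Proof:* See Appendix D.

*Remark 3:* With these ratios, the average retained fraction is $O(N^{-1/3})$. The few slowest users retain the most entries.

### B. Bandwidth Allocation

We ignore the rounding of $q_ud$ and take the largest retention that (2) allows, namely $q_u=\min\{1,m_ub_uB/c_u\}$.

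**Theorem 4.** Among allocations with $\sum_ub_u\le1$, the bound
$$\Omega^2\le\sum_ua_u^2m_u^2+B^{-2}\sum_u(a_uc_u/b_u)^2\tag{8}$$
is minimized by $b_u=c_u^{2/3}/\sum_{u'}c_{u'}^{2/3}$. With this allocation, $\Omega\le6\Lambda$ whenever
$$B\ge B^*=\frac{L}{N\Lambda}\Big(\sum_uc_u^{2/3}\Big)^{3/2}.$$

*Proof:* See Appendix D.

*Remark 4:* For fixed tiers and $K\ge 2K_0$, bandwidth beyond $B^*$ improves the worst-case error by at most a constant factor, for any protocol covered by Theorem 2.

### C. Computational Complexity

A job of Algorithm 1 uses three forecasts, hence nine downloaded points and nine gradient evaluations. Each user keeps one vector between jobs. The server keeps $O(M)$ past models and the pending uploads.

## V. Numerical Examples

The values below follow from (3) and (4); we report no training experiments. Let $M=2^J$, and place $2^{J-j+1}$ equally weighted users in tier $2^j$ for each $j\le J$. Then all $A_j$ equal $W\in[L/2,L]$, and condition (b) holds.

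Take $I=\{0,\dots,J\}$ and $h=\lfloor\log_4(J+1)\rfloor$ in (3). This gives
$$\Lambda^2\ge W^2(h+1)\frac{J+1-h}{J+1}.$$
Together with (4), we obtain $\Lambda=(1+o(1))W\sqrt{\log_4J}$.

| Candidate measure of the tier cost | Order, divided by $L$ |
|---|---|
| Slowest tier, $ML$ | $M$ |
| Mean tier index, $\sum_ua_um_u$ | $\log M$ |
| Root sum of squares, $(\sum_jA_j^2)^{1/2}$ | $\sqrt{\log M}$ |
| **Minimax value, $\Lambda$** | $\sqrt{\log\log M}$ |
| Worst single octave, $W$ | $1$ |

The first three measures overestimate the cost by unbounded factors, and the last is unattainable.

More generally, let the share of octave $j$ be proportional to $2^{-\tau j}$ for a fixed $\tau>0$. By (4), $\Lambda=\Theta(L)$ if $\tau>1$, and $\Lambda=\Theta(LM^{1-\tau})$ if $\tau<1$.

## VI. Conclusion

We determined the minimax convergence rate of time-triggered federated learning, up to an absolute constant, for every tier profile. For equally weighted users, one pruned vector per job attains it.

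The scheme replaces the aggregation rule and importance mask of [1], and the constants are not optimized. The lower bound concerns high dimension. We do not claim that the term $\Omega$ is optimal when it dominates $\Lambda$, or that the last term of (5) is optimal.

## Appendix A: A Variational Description of $\Lambda$

Call a nonnegative array $(\gamma_{ij})_{0\le i\le j\le J}$ *feasible* if
$$\sum_{i,j}\gamma_{ij}^2\le1,\qquad\sum_i4^{j-i}\gamma_{ij}^2\le1\quad\text{for each }j.\tag{9}$$
Write $\sigma_i=\sum_{j\ge i}A_j\gamma_{ij}$.

**Lemma 1.** Every feasible array has $\|\sigma\|_2\le6\Lambda$. Some feasible array has $\|\sigma\|_2^2=\frac34\Lambda^2$.

*Proof:* Put $S_i^h=\sum_{j=i}^{i+h}A_j^2$.

For the first claim, let $I_h$ be the set of $i$ with $4^{-h-1}<\sum_j\gamma_{ij}^2\le4^{-h}$. Then $\sum_{h\ge0}4^{-h}|I_h|\le4$. For $i\in I_h$, apply Cauchy–Schwarz to the terms with $j\le i+h$, and use $\gamma_{ij}\le2^{i-j}$ for the others. This gives
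$$\sigma_i\le2^{-h}\sqrt{S_i^h}+2^{-h}W .$$
The second terms have $\ell_2$ norm at most $2W$. For the first terms there are two cases.

- If $|I_h|\ge2^h$, put $g=\lfloor\log_4|I_h|\rfloor$, so that $2g+1\ge h$. Applying (3) to $I_h$ and to $I_h+g+1$ gives $\sum_{i\in I_h}S_i^h\le2|I_h|\Lambda^2$.
- If $|I_h|<2^h$, then $\sum_{i\in I_h}S_i^h\le2^h(h+1)W^2$.

Hence $\sum_h4^{-h}\sum_{i\in I_h}S_i^h\le8\Lambda^2+4W^2$, and $\|\sigma\|_2\le(\sqrt{12}+2)\Lambda\le6\Lambda$.

For the second claim, let $I$ attain (3) and put $h=\lfloor\log_4|I|\rfloor$. For $i\in I$ with $S_i^h>0$ and $i\le j\le i+h$, set
$$\gamma_{ij}=A_j\sqrt{3/(4|I|S_i^h)},$$
and set all other entries to zero. Each row has squared norm at most $3/(4|I|)$. Both conditions in (9) follow, since $\sum_{l=0}^h4^l\le\frac43|I|$. Finally, $\sigma_i^2=3S_i^h/(4|I|)$ for $i\in I$. ∎

## Appendix B: Proof of Theorem 1

For the analysis, set $w^k=w^K$ for $k>K$. This changes nothing computed by a job that starts before round $K$. Let $\mathsf S$ be the delay operator on sequences, and put $V^2=\sum_k\|w^k-w^{k-1}\|^2$. Each $G_u$ is $a_u$-Lipschitz.

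**Step 1: forecast error.** We claim that, on every sample path,
$$\sum_k\Big\|\sum_u\big(G_u(w^k)-g_u^k\big)\Big\|^2\le(240\Lambda V)^2.\tag{10}$$
We may assume $V>0$. Define the finitely supported sequences
$$r_j^k=L_j^{-1}\sum_{u\in\mathcal U_j}\big(G_u(w^k)-G_u(\hat w_j^k)\big),$$
with $r_j=0$ for an empty octave. By (1), the error sequence in (10) is $\sum_jL_j(1-\mathsf S^{n_j})r_j$. The Lipschitz property gives
$$\|r_j\|_{\ell_2}\le\|(1-\mathsf S^{n_j})^2w\|_{\ell_2},\qquad\|(1-\mathsf S)r_j\|_{\ell_2}\le4V .$$

At frequency $\theta$, put $s=|1-e^{\mathrm i\theta}|$. Then $|1-e^{\mathrm in\theta}|\le\min\{2,ns\}$. Summing two geometric series,
$$\sum_j4^{-j}\frac{\min\{2,n_js\}^4}{s^2}=16\sum_j\min\Big\{\frac{16}{(n_js)^2},(n_js)^2\Big\}\le\frac{512}{3}.$$
Parseval's identity therefore yields
$$\sum_j4^{-j}\|r_j\|_{\ell_2}^2\le(14V)^2.\tag{11}$$

For $i\ge0$, let $r_{ij}$ be the component of $r_j$ in the frequency band $2^{-i}<s\le2^{1-i}$. Put $\gamma_{ij}=2^{-j}\|r_{ij}\|_{\ell_2}/(14V)$. By (11) and the bound on $(1-\mathsf S)r_j$, both inequalities in (9) hold, even when $i$ ranges over all nonnegative integers.

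In band $i$, the error has norm at most
$$14V\sum_jA_j\min\{2,2^{j+3-i}\}\gamma_{ij}\le14V\Big(2\sum_{j\ge i}A_j\gamma_{ij}+\frac{8W}{\sqrt3}\Big(\sum_{j<i}\gamma_{ij}^2\Big)^{1/2}\Big).$$
The bands are orthogonal. By Lemma 1, the total norm is at most $14(12+8/\sqrt3)\Lambda V\le240\Lambda V$, which proves (10).

**Step 2: upload error.** Fix a user and omit its index. Put $e^k=v^k-g^k$ and $\alpha=q/3$. Then $e^k=0$ for $0\le k\le m$.

Consider the job that ends at $k_0$. The vectors $v^{k_0}$ and $g^{k_0},\dots,g^{k_0+m}$ are determined before its random draws. Averaging over $\iota$ and $\mathsf m$ shows that
$$e^{k_0+l}=(1-\alpha l/m)\,e^{k_0}+\zeta^{k_0+l},\qquad1\le l\le m,\tag{12}$$
where $\zeta^{k_0+l}$ has conditional mean zero. Moreover,
$$\mathbb E\|\zeta^{k_0+l}\|^2\le\frac{\mathbb E\|p\|^2}{q}\le Z_{k_0}+\frac{2\alpha}3\mathbb E\|e^{k_0}\|^2,\qquad Z_{k_0}=\frac{2m}{q}\sum_{l=1}^m\mathbb E\|g^{k_0+l}-g^{k_0+l-1}\|^2 .$$
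Since $\alpha\le1/3$, it follows that
$$\mathbb E\|e^{k_0+m}\|^2\le(1-\alpha)\mathbb E\|e^{k_0}\|^2+Z_{k_0},\qquad\mathbb E\|e^{k_0+l}\|^2\le\tfrac{11}9\mathbb E\|e^{k_0}\|^2+Z_{k_0}.$$

Sum over the job ends $k_0<K$. The first inequality gives $\sum\mathbb E\|e^{k_0}\|^2\le(3/q)\sum Z_{k_0}$. By (1), $\|(1-\mathsf S)g\|_{\ell_2}\le7aV$. Hence
$$\sum_{k=0}^{K-1}\mathbb E\|e^k\|^2\le\frac{5m}{q}\sum Z_{k_0}\le490\,\frac{a^2m^2}{q^2}\,\mathbb EV^2 .$$

Order all jobs by starting round, breaking ties by user index. The noise of each job has mean zero given all earlier draws, so the noises of different jobs are orthogonal in $L^2$. By (12), $e_u^k$ is a linear combination, with deterministic coefficients, of the noises of user $u$ alone. The errors of different users are thus orthogonal, and
$$\sum_{k=0}^{K-1}\mathbb E\Big\|\sum_ue_u^k\Big\|^2\le490\,\Omega^2\,\mathbb EV^2.\tag{13}$$
For Algorithm 1′ this error is zero.

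**Step 3: descent.** Put $\bar v^k=\sum_uv_u^k$ and $\mathcal B=D\sum_ua_u\sqrt{\rho_u}$. Assumption 2 and Minkowski's inequality give
$$\mathbb E\Big\|\nabla F(w^k)-\sum_uG_u(w^k)\Big\|^2\le\mathcal B^2 .$$
Combining this with (10) and (13),
$$\sum_{k=0}^{K-1}\mathbb E\|\bar v^k-\nabla F(w^k)\|^2\le2\cdot240^2(\Lambda+\Omega)^2\,\mathbb EV^2+2K\mathcal B^2 .$$

Since $F$ is $L$-smooth and $w^{k+1}-w^k=-\lambda\bar v^k$,
$$F(w^{k+1})\le F(w^k)-\tfrac\lambda2\|\nabla F(w^k)\|^2-\big(\tfrac1{2\lambda}-\tfrac L2\big)\|w^{k+1}-w^k\|^2+\tfrac\lambda2\|\bar v^k-\nabla F(w^k)\|^2 .$$
Sum over $k$, take expectations and multiply by $2/\lambda$. Because $L\le2\Lambda$,
$$\lambda^{-2}-L/\lambda\ge350\cdot348\,(\Lambda+\Omega)^2\ge2\cdot240^2(\Lambda+\Omega)^2 .$$
The terms in $\mathbb EV^2$ can therefore be dropped. We obtain $\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w^k)\|^2\le2\Delta_0/\lambda+2K\mathcal B^2$, which is (5). ∎

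## Appendix C: Proof of Theorem 2

The hard function has a clock $z$, stage variables $x_t$ and keys $y_{i,r}$. The clock is blocked at the first unfinished stage, and finishing that stage requires a key. A user can reveal a key only after a stage that precedes it by an amount proportional to the user's delay. While the clock is blocked, the keys of all time scales contribute to the gradient together.

Below, $C$ denotes absolute constants that do not depend on the small absolute constant $\kappa\in(0,1)$. We take $w^0=0$.

### 1) Normalization

Take the second array in Lemma 1. Let $\ell=2^{i_0}$, with $i_0\in\mathbb Z$, be the largest power of two not exceeding $\Lambda/(2L)$. Since $\Lambda\le\sum_jA_j\le2^JL$, we have $i_0<J$.

By (9), $\sigma_i\le2^iL$. The rows $i<i_0$ thus contribute at most $L^2\ell^2/3$ to $\|\sigma\|_2^2$, while $\|\sigma\|_2^2\ge3L^2\ell^2$. Discard these rows.

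For the rest of this appendix, subtract $i_0$ from all scale and octave indices, including $J$, and fill any missing entries with zeros. The conditions (9) are unaffected. Put $\alpha_j=L_j/L$ and $R_{ij}=2^j\gamma_{ij}$, and redefine $\sigma_i=\sum_{j\ge i}\alpha_jR_{ij}$, which divides it by $L\ell$. After scaling $R$ down, we have
$$\|\sigma\|_2=1,\qquad\sum_j\alpha_j\le1,\qquad\sum_i4^{-i}R_{ij}^2\le1,\qquad\sum_{i,j}4^{-j}R_{ij}^2\le1 .\tag{14}$$
A user in octave $j$ now has $m_u\ge2^j\ell$.

Define
$$Y_j=\Big(2^j+\sum_iR_{ij}^2\Big)^{1/2}\ge1,\qquad T_0=2^{J+1},\qquad\nu_k=T_0+4k/\ell .$$
Then $\sum_j4^{-j}Y_j^2\le3$. Let $T$ be the least integer greater than $\nu_K$. Since $1\le T_0\le2M/\ell$ and $K\ge M$,
$$T\le8K/\ell\le32KL/\Lambda.\tag{15}$$

### 2) The construction

Fix smooth functions on $\mathbb R$, each with bounded first and second derivatives, as follows.

- $\phi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\psi(v)=\int_{-\infty}^v\phi$, $\chi(v)=\phi(v-2)$ and $\beta(v)=\phi(v+1)\phi(2-v)$.
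- $\Phi$ is nondecreasing, equals $0$ on $(-\infty,-3]$, is constant on $[3,\infty)$, and has $\Phi'=1$ on $[-2,2]$.
- $\Upsilon$ is nondecreasing, equals $0$ on $[-1,1]$, is constant on $[5,\infty)$, and has $\Upsilon'=1$ on $(-\infty,-2]\cup[2,4]$.
- $\operatorname{clip}$ is bounded, is the identity on $[-4,4]$, and has derivative in $[0,1]$.

The variables are $z\in\mathbb R$ and $\xi=(x,y)\in\mathbb R^{n}$. Here $x=(x_1,\dots,x_T)$, and we set $x_{T+1}=0$. There is a key $y_{i,r}$ for each $i$ with $\sigma_i>0$ and each integer $r$ with $T_0\le r2^i\le T$. There are at most $2T$ keys.

For a key $(i,r)$ and $i\le j\le J$, let $s_j(i,r)$ be the largest odd multiple of $2^j$ not exceeding $r2^i-2^j$. It lies in $[1,T]$ and satisfies
$$s_j(i,r)+2^j\le r2^i,\qquad(r+1)2^i<s_j(i,r)+2^{j+2}.\tag{16}$$

If $t$ is an odd multiple of $2^j$ with $j\le J$, put $P_t(z)=4Y_j\,\phi((z-t)/2^j)$. Otherwise put $P_t=0$. For each $z$ and $j$, at most one such function has a nonzero first or second derivative at $z$. Hence
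$$\sum_tP_t'(z)^2+\sum_t|P_t''(z)|\le C.\tag{17}$$

Put $\Gamma_t=1$ for $t<T_0$, and for $t\ge T_0$ put
$$\Gamma_t(y)=\sum_{i:\sigma_i>0}\sigma_i^2\,\phi\big(4y_{i,\lfloor t/2^i\rfloor}/\sigma_i-1\big).$$
Let $\delta=\min\{\kappa/\sqrt n,\ \min_{\sigma_i>0}\sigma_i/4\}$. Define $\omega$ by $\omega(0)=0$ and $\omega'(v)=\operatorname{sign}(v)\min\{4,(|v|-\delta)_+\}$. With $\bar R_{ij}=R_{ij}+1$, set
$$\begin{aligned}
H_0={}&2\psi(z-T-1)-z+\sum_{t=1}^T\Big[-\Upsilon(x_t)-\chi(x_{t+1})\Phi(x_t)\\
&\qquad+2\Phi(z-t-3)\big(1-\chi(x_t)\big)+\psi\big(P_t(z)-\psi(x_t-2)\big)\Big],\\
H_1={}&\sum_{t=1}^T\beta(z-t)\,\Gamma_t(y)\,\Phi(x_t),\\
H={}&H_0+\kappa\sum_{(i,r)}\omega(y_{i,r})-\kappa^2H_1,\\
\Psi_j={}&-\sum_{(i,r):\,i\le j}R_{ij}\bar R_{ij}\;\beta\Big(\frac z{2^i}-r\Big)\,\chi\Big(\frac{x_{s_j(i,r)}}{Y_j}\Big)\operatorname{clip}\Big(\frac{y_{i,r}}{\bar R_{ij}}\Big),\\
\bar F={}&H+\kappa\sum_{j=0}^J\alpha_j\Psi_j .
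\end{aligned}$$

Write $\vartheta=-\sum_j\alpha_j\nabla_y\Psi_j$. At most three integer translates of $\beta$ are nonzero at any point. Therefore
$$0\le\vartheta_{i,r}\le\sigma_i\,\beta(z/2^i-r),\qquad\|\vartheta\|\le\sqrt3.\tag{18}$$

**Lemma 2.** The functions $H$ and $\Psi_j$ are $C$-smooth, $\|\nabla H_1\|\le C$, and $\bar F(0)-\inf\bar F\le CT$.

*Proof:* The first three terms in the bracket of $H_0$ give a tridiagonal Hessian in $x$ with bounded entries. At any point, at most six of them have nonzero derivatives in $z$. In a direction $(\dot z,\dot x)$, the fourth term has second derivative of size at most $C[(P_t'^2+|P_t''|)\dot z^2+\dot x_t^2]$. By (17), $H_0$ is $C$-smooth.

Since $\|\sigma\|_2=1$, each $\Gamma_t$ has value, gradient and Hessian bounded by $C$. At most three terms of $H_1$ are active at any point, so the same holds for $H_1$. The function $\omega$ is 1-smooth.

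A summand of $\Psi_j$ has directional second derivative of size at most
$$C\Big(4^{-i}\bar R_{ij}^2\,\dot z^2+\frac{\bar R_{ij}^2}{Y_j^2}\|\dot x\|^2+\dot y_{i,r}^2\Big).$$
At most three summands are active for each $i$. By (14), $\sum_i4^{-i}\bar R_{ij}^2\le C$. Since $j+1\le2^j$, we also have $\sum_{i\le j}\bar R_{ij}^2\le2Y_j^2$. Thus $\Psi_j$ is $C$-smooth.

Finally, $\bar F(0)\le0$, $H_0\ge-CT$ and $H_1\le C$. Each $\Psi_j$ vanishes at $y=0$, so (18) gives $\sum_j\alpha_j\Psi_j\ge-\sum|y_{i,r}|$. Together with $\omega(v)\ge|v|-2$, this gives $\bar F\ge-CT$. ∎

### 3) The gradient is large until the last stage

Put $Y_*=4\max_jY_j+4$ and $\eta=\kappa^2/(8Y_*\sqrt n)$.

**Lemma 3.** If $\kappa$ is a sufficiently small absolute constant and $|x_T|<2$, then
$$\|\nabla\bar F(z,\xi)+(0,\eta\xi)\|>\kappa^2/4 .$$

*Proof:* Suppose not.

*The keys.* The $y$-components give $\|\omega'(y)+\eta y/\kappa-\vartheta\|\le C\kappa$, where $\omega'$ acts entrywise. The first two vectors have entries of the same sign, and $\vartheta$ has entries in $[0,1]$. Thus $|\omega'(y_{i,r})|\le2$ and $|y_{i,r}|\le3$ for every key. The choices of $\delta$ and $\eta$ now give
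$$\|y-\vartheta\|\le C\kappa,\qquad\|y\|\le2.\tag{19}$$
Since $\Psi_j$ is $C$-smooth and vanishes identically on $\{y=0\}$, we have $\|\nabla_{z,x}\Psi_j\|\le C\|y\|$. Consequently,
$$|\partial_zH_0|\le C\kappa,\qquad\|\nabla_xH_0+\eta x\|\le C\kappa.\tag{20}$$

*The stages.* Put $\mu_t=\phi(P_t(z)-\psi(x_t-2))$. Every term of $\partial_{x_t}H_0$ is nonpositive, and
$$-\partial_{x_t}H_0\ge\Upsilon'(x_t)+\chi(x_{t+1})\Phi'(x_t)+\mu_t\chi(x_t).$$
Restrict to the indices with $x_t\le Y_*$. By (20) and the choice of $\eta$, these nonnegative numbers form a vector of norm at most $C\kappa<1$.

The first term shows that each $x_t$ is either *low*, meaning $|x_t|<2$, or *high*, meaning $x_t>4$. The second shows that a low entry is never followed by a high one. So there is $t\le T$ such that $x_s$ is high for $s<t$ and low for $s\ge t$. Since $\mu_s>0$ implies $x_s\le Y_*$, the third term gives
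$$\Big(\sum_{s<t}\mu_s^2\Big)^{1/2}\le C\kappa.\tag{21}$$

*The clock.* We have
$$\partial_zH_0=2\phi(z-T-1)-1+2\sum_{s=t}^T\Phi'(z-s-3)+\sum_s\mu_sP_s'(z).$$
If $z\le t$, this is at most $-1+C\kappa$, by (17) and (21). If $z\ge T+2$, it is at least $1$. If $t+1\le z<T+2$, the index $s=\lfloor z\rfloor-1$ shows that it is again at least $1$. By (20), therefore, $t<z<t+1$.

*The blocked stage.* We claim that $\Gamma_t(y)\ge1/2$. This is clear if $t<T_0$.

Otherwise, consider a key $(i,r)$ with $r=\lfloor t/2^i\rfloor$. Then $\beta(z/2^i-r)=1$. For $j\ge i$ and $s=s_j(i,r)$, (16) gives $s<t$ and $P_s(z)=4Y_j$. By (21), $\mu_s<1$, so
$$x_s\ge\psi(x_s-2)>4Y_j-1\ge3Y_j .$$
Thus $\chi(x_s/Y_j)=1$ for every $j\ge i$. Since $|y_{i,r}|\le3$, we get $\vartheta_{i,r}=\sigma_i$. By (19), the scales with $y_{i,r}<\sigma_i/2$ have $\sum\sigma_i^2\le C\kappa^2\le1/2$. Every other scale contributes $\sigma_i^2$ to $\Gamma_t$, which proves the claim.

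Since $x_t$ is low, $\partial_{x_t}\Psi_j=0$ and $\partial_{x_t}H_1=\Gamma_t(y)$. Also $\partial_{x_t}H_0\le0$. Hence
$$\partial_{x_t}\bar F+\eta x_t\le-\kappa^2/2+2\eta<-\kappa^2/4,$$
a contradiction. ∎

### 4) What a job can reveal

Give $x_t$ the *level* $t$, and give $y_{i,r}$ the level $(r+1)2^i$. Call a coordinate of $\xi$ *dormant* if its absolute value is below $\delta$. Let $\mathcal C(\nu)$ be the set of coordinates of level at most $\nu$. Let $\mathcal C_j(\nu)$ consist of $\mathcal C(\nu)$ and the keys of level at most $\nu+2^{j+2}$.

**Lemma 4.** Let $\nu\ge T_0$.

- (i) If all coordinates outside $\mathcal C(\nu)$ are dormant, setting them to zero does not change $H$.
- (ii) If $x_t$ is dormant for all $t>\nu$, setting the coordinates outside $\mathcal C_j(\nu)$ to zero does not change $\Psi_j$.

*Proof:* A dormant key contributes nothing to $\omega$ or to any $\Gamma_t$. A dormant $x_t$ affects $H$ only through $\Phi(x_t)$, which is multiplied by $\chi(x_{t+1})$ or by $\Gamma_t$. For $t>\nu$ both factors vanish, because $x_{t+1}$ and all keys in $\Gamma_t$ have level greater than $t$. This proves (i).

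In (ii), a summand vanishes unless $s_j(i,r)\le\nu$. By (16), its key then belongs to $\mathcal C_j(\nu)$. ∎

Both hypotheses define open sets, so the gradients of the original and truncated functions also agree on them.

### 5) Random embedding

The gradients of $H$ and of all $\Psi_j$ are bounded by a finite number $G_*$, which may depend on the parameters. Put $R_*=(2G_*+1)/\eta$. Choose a radial 1-Lipschitz map $\varpi:\mathbb R^{d-1}\to\mathbb R^{d-1}$ that is the identity on the ball of radius $R_*$, has norm at most $2R_*$, and has second derivative at most $C/R_*$.

Let $U$ be a uniformly random $(d-1)\times n$ matrix with orthonormal columns. For $w=(z,v)$, define
$$\tilde H(w)=H(z,U^\top\varpi(v))+\tfrac\eta2\|v\|^2,\qquad\tilde\Psi_j(w)=\Psi_j(z,U^\top\varpi(v)),$$
and put $\tilde\Psi_j=0$ for $j<0$. These functions are $C$-smooth. The function $\tilde F=\tilde H+\kappa\sum_j\alpha_j\tilde\Psi_j$ has initial gap at most $CT$.

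If $\|v\|\ge R_*$, then $\|\nabla\tilde F\|\ge\eta R_*-2G_*=1$. If $\|v\|<R_*$, the components of $\nabla\tilde F$ along $z$ and the columns of $U$ form the vector in Lemma 3. Hence
$$\|\nabla\tilde F(w)\|\ge\kappa^2/4\quad\text{whenever the coordinate }x_T\text{ of }U^\top\varpi(v)\text{ is dormant.}\tag{22}$$

We now distribute $L\tilde F$ among the users.

- In case (a), a user $u$ in octave $j$ receives $\tilde f_u=a_u(\tilde H+\kappa\tilde\Psi_j)$.
- In case (b), split each nonempty octave into two parts of weight at least $L_j/4$. Adding the users one at a time to the lighter part achieves this. The first part shares $L_j\tilde H$ and the second shares $\kappa L_j\tilde\Psi_j$, in proportion to $a_u$.

In both cases, $\sum_u\tilde f_u=L\tilde F$ and $\tilde f_u$ is $C_1a_u$-smooth. Let $C_2T$ bound the initial gap of $\tilde F$, and set
$$f_u(w)=\frac{\varrho^2}{C_1}\tilde f_u(w/\varrho),\qquad\varrho^2=\frac{C_1\Delta_0}{C_2LT}.$$
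Then Assumption 1 holds. By (15), the bound (22) becomes
$$\|\nabla F\|^2\ge\frac{\kappa^4L\Delta_0}{16C_1C_2T}\ge c\,\frac{\Lambda\Delta_0}{K}.$$
It remains to show that $x_T$ is dormant at the rescaled output.

Fix the random seed of the protocol. Consider a *truncated run*, in which a job started at round $k$ is answered with the columns of $U$ outside $\mathcal C(\nu_k)$ set to zero in $\tilde H$, and those outside $\mathcal C_j(\nu_k)$ set to zero in $\tilde\Psi_j$.

A user in octave $j$ has $m_u\ge2^j\ell$, so $\mathcal C_j(\nu_k)\subseteq\mathcal C(\nu_{k+m_u})$. By induction, all information from jobs completed by round $k$ is a function of the columns in $\mathcal C(\nu_k)$. In the truncated run, therefore:

- the output depends only on the columns in $\mathcal C(\nu_K)$;
- in case (a), and for holders of $\tilde H$ in case (b), the evaluation points of a job started at round $k$ depend only on the columns in $\mathcal C(\nu_k)$;
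- for holders of $\tilde\Psi_j$ in case (b), those points depend only on the columns in $\mathcal C_j(\nu_k)$, a set that contains no $x_t$ with $t>\nu_k$.

Condition on the columns that determine one of these points. Each remaining column is uniform on a unit sphere in a subspace of dimension at least $d-1-n$. By Chebyshev's inequality, its coordinate fails to be dormant with probability at most $4R_*^2/((d-1-n)\delta^2)$.

At most $NK$ jobs matter, and each has at most $Q$ points. For large $d$, a union bound shows that all these coordinates are dormant with probability at least $9/10$. On this event, Lemma 4 and induction show that the true and truncated runs coincide. Since $T>\nu_K$, the coordinate $x_T$ is dormant at the output.

Averaging over the seed and then fixing a suitable $U$ proves (6). ∎

## Appendix D: Proofs of Theorems 3 and 4

We return to the original octave indices. If $u\in\mathcal U_j$, then users $1,\dots,u$ all lie in octaves $j$ or higher. Therefore
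$$\frac{uL}{N}\le\sum_{j'\ge j}2^{-j'}W\le2^{1-j}W .$$
Since $m_u<2^{j+1}$, this gives $a_um_u\le4W/u\le4\Lambda/u$, which proves (7).

If $1-\rho_u\ge\frac12u^{-1/3}$, the sum in (7) is at most $4\sum_uu^{-4/3}\le16$, so $\Omega\le16\Lambda$. For $K\ge2K_0$, at least $K/2$ rounds remain after the warm-up. Applying Theorem 1 to a uniformly chosen iterate, and Theorem 2 for the converse, proves Theorem 3.

For Theorem 4, inequality (8) follows from $m_u/q_u=\max\{m_u,c_u/(b_uB)\}$. Hölder's inequality gives
$$\sum_uc_u^{2/3}\le\Big(\sum_u\frac{c_u^2}{b_u^2}\Big)^{1/3}\Big(\sum_ub_u\Big)^{2/3},$$
with equality for the stated allocation. The second term of (8) then equals $(\Lambda B^*/B)^2$. The first is at most $16\Lambda^2\sum_uu^{-2}\le27\Lambda^2$. Hence $\Omega\le6\Lambda$ for $B\ge B^*$. ∎
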